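# Output Feedback Control Under Fast Input-Dependent Disturbances: When Estimation Is Needed and How Much Noise Can Be Tolerated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disturbance estimation is usually justified by sufficient stability conditions for one particular controller. This work gives necessary and sufficient conditions over all causal controllers. The plant is a linear model plus a nonlinear mismatch. The mismatch depends on the state, on a bounded control input, and on an unknown signal with compact range that drifts and jumps at rate $L$. No matching condition or canonical form is required. The model is assumed to be stabilizable from the mismatch, and left invertible and minimum phase from the mismatch to the measurement, with a known initial state if it has zeros. The task is regional practical stabilization with a small robustness margin that is independent of $L$.

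A finite hierarchy of Lyapunov inequalities, running from min-max to max-min, decides this problem for large $L$. Let $k$ be the first level that has a solution. If $k\ge1$, the largest tolerable measurement noise is of exact order $L^{-k}$. If $k=0$, a fixed noise level is tolerated without estimating the disturbance. If no level has a solution, even exact measurement of the state and the disturbance is not enough. The case $k\ge1$ requires an uncertainty that is both input-dependent and nonconvex.

For a measured state, a convex set of $m$-dimensional inputs, a Lipschitz mismatch and a smooth max-min Lyapunov function with decay margin $\kappa$, a first-order linear estimator tolerates noise of order $\kappa^{m+2}/L$. No controller does better in general.

**Keywords:** Nonlinear systems, output feedback, state and disturbance estimation, measurement noise, converse Lyapunov theorem, fundamental limitations

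## 1. Introduction

Every model-based design has to deal with the difference between the model and the plant. One option is to choose a control that works for all admissible mismatches. Another is to estimate the mismatch online and react to it. The second option has a price. A disturbance that changes at rate $L$ and lies $r$ integrations away from the sensor moves the output by only about $L^{-r}$ before it changes again, so it can be followed only if the noise is below that level. Two questions arise. For which systems is this price unavoidable? For those systems, how much noise can the best controller tolerate?

Control based on disturbance estimation is surveyed by Chen, Yang, Guo and Li (2016). Hu, Camacho and Xie (2018) formulated it for multivariable systems without a matching condition or an integral canonical form, and stressed that the lumped disturbance may depend on the control input. They stated sufficient stability conditions for one observer and controller, and noted a conflict between observer speed and measurement errors. They left the interaction between state control and disturbance compensation for further study. Exact conditions exist for particular architectures, such as the admissible gain range of active disturbance rejection control (Chen, Huang & Zhao, 2020). Noise bounds are known for differentiation (Vasiljevic & Khalil, 2008). These results concern a given controller or the estimation task, and do not say what stabilization itself requires.

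Control Lyapunov functions (CLFs) characterize stabilizability (Artstein, 1983; Clarke, Ledyaev, Sontag & Subbotin, 1997). Their robust versions ask for one input that works against all disturbance values (Freeman & Kokotović, 1996; Ledyaev & Sontag, 1999). For linear systems with convex uncertainty, Blanchini (2000) showed that measuring the uncertain parameter does not enlarge the class that state feedback can stabilize. These results do not involve the rate of the disturbance.

The closest earlier results come from differential games. Krasovskii and Subbotin (1988) related the min-max, mixed and max-min Hamiltonians to the information that each player has. Kryazhimskii (1991) and Serkov (2015) proved that, against compact sets of disturbance signals, feedback with memory can approach the cost achievable with knowledge of the current disturbance. Their constructions recover the disturbance from the motion, in Serkov's case by short test controls. These are qualitative finite-horizon results, and they observe the whole state.

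This work answers both questions for the system model of Hu et al. (2018), with noisy output measurements and on an infinite horizon. The setting is regional practical stabilization with a robustness margin, compact input and uncertainty sets, and the structural conditions in Assumption 1. We introduce Hamiltonians

$$H_0\ge H_1\ge\dots\ge H_r,$$

where $H_k$ describes a controller that knows the part of the disturbance lying within $k$ integrations of the sensor. The results are as follows.

- A CLF for $H_k$ yields a controller that tolerates noise of order $L^{-k}$ (Theorem 1).
- Conversely, if any controller tolerates a sufficiently large multiple of $L^{-k-1}$ for one sufficiently large $L$, then $H_k$ has a piecewise quadratic CLF (Theorem 2).
- Hence the optimal noise tolerance follows an integer power of $L$, and the first solvable level gives the exponent (Theorem 3). The exponent can be smaller than the one needed to reconstruct the whole disturbance.
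- With a measured state, a convex input set, a Lipschitz mismatch and a smooth CLF, a first-order estimator based on a single-integrator model is optimal in the worst case, up to a constant. This includes its dependence on the stability margin (Theorem 4 and Section 5.1).

To our knowledge, the intermediate Hamiltonians, their converse theorem and the two noise laws are new. The disturbances are allowed to jump. Appendix B gives a condition under which the results also hold for continuous disturbances.

*Notation.* $\|\cdot\|$ is the 2-norm, $\bar{\mathcal X}$ is the closure of $\mathcal X$, and $s_+=\max(s,0)$. The set of probability measures on $U$ is $\mathcal P(U)$. For $\mu\in\mathcal P(U)$ we write $f(x,\mu,w)=\int f(x,u,w)\,\mu(du)$.

## 2. Problem formulation

Consider the system

$$
\begin{aligned}
\dot x&=f(x,u,w)+\Gamma d,\qquad y=Cx+v,\\
f(x,u,w)&:=Ax+Bu+\Gamma\varphi(x,u,w),
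\end{aligned}\tag{1}
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^l$ and $\Gamma\in\mathbb R^{n\times q}$. The input lies in a compact set $U\subset\mathbb R^m$, and the disturbance $w$ lies in a compact metric space $W$. The signal $v$ is measurement noise, and $d$ is a small perturbation that expresses the robustness margin.

Three nonempty sets are given: a bounded open constraint set $\mathcal X$, a compact initial set $\mathcal X_0\subset\mathcal X$, and an open target set $\mathcal X_f\subset\mathcal X$. The function $\varphi$ is continuous on $\bar{\mathcal X}\times U\times W$ and Lipschitz in $x$ with a constant $\ell$.

The space $W$ may be infinite dimensional. For example, it may consist of all functions on $\bar{\mathcal X}\times U$ that obey given growth and Lipschitz bounds, with the supremum metric and $\varphi(x,u,w)=w(x,u)$. This is the kind of mismatch considered by Hu et al. (2018).

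**Assumption 1.** The pair $(A,\Gamma)$ is stabilizable, and

$$R(s):=\begin{bmatrix}sI-A&-\Gamma\\ C&0\end{bmatrix}$$

has full column rank for $\operatorname{Re}s\ge0$. If $R(s)$ loses rank at some other $s$, the controller is told $x(0)$.

The assumption says nothing about how $u$ enters the system. With $A=0$, $B=0$ and $\Gamma=C=I$, it covers a general nonlinear plant whose state is measured with noise.

Given $0<\rho\le1$, $L\ge1$ and $\nu\ge0$, the signals are *admissible* if:

- $w$ is right continuous, its jumps are at least $1/L$ apart, and it is $L$-Lipschitz between jumps;
- $d$ and $v$ are measurable, with $\|d\|\le\rho$ and $\|v\|\le\nu$.

A *controller* is a deterministic causal map from $y$ to a measurable input with values in $U$. A *motion* is a closed-loop solution of (1) in $\bar{\mathcal X}$ on some interval $[0,s]$, with $x(0)\in\mathcal X_0$ and admissible signals.

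We only require that the loop can be closed. Precisely, every motion on $[0,s]$ can be continued for all time if, from time $s$ on, the plant is replaced by $\dot x=Ax+\psi(t,u)$, $y=Cx$, with $\psi$ continuous. This holds for sampled-data controllers with arbitrary memory, and for continuous static or dynamic controllers without finite escape.

**Problem $\mathrm P(\rho,L,\nu)$.** Find a controller such that, along every motion, the closed ball of radius $\rho$ about $x(t)$ lies in $\mathcal X$ for all $t$, and in $\mathcal X_f$ for all $t\ge1/\rho$.

The controller may depend on $\rho$, $L$ and $\nu$. Decreasing any of them makes the problem easier. The *noise tolerance* $\nu^*(\rho,L)$ is the supremum of those $\nu$ for which the problem is solvable.

We next describe which disturbances the sensor can distinguish quickly. Put $M_i=CA^{i-1}\Gamma$ and

$$T_k=\begin{bmatrix}M_1&&\\ \vdots&\ddots&\\ M_k&\cdots&M_1\end{bmatrix}.$$

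Let $\mathcal D_0=\mathbb R^q$. For $k\ge1$, let $\mathcal D_k$ consist of the first blocks $e_0$ of the vectors $(e_0,\dots,e_{k-1})\in\ker T_k$. These subspaces decrease with $k$.

For such a vector, $C(sI-A)^{-1}\Gamma\sum_je_js^{-j}=O(s^{-k-1})$ as $s\to\infty$. By Assumption 1, the transfer matrix has a rational left inverse, so $e_0=0$ when $k$ is large. Let $r$ be the least index with $\mathcal D_r=\{0\}$. If $C$ is invertible, then $r=1$. For integrator chains $y_i^{(r_i)}=\varphi_i$, the subspace $\mathcal D_k$ is spanned by the channels with $r_i>k$.

Define the compact equivalence classes

$$[w]_{x,k}=\{w'\in W:\ \varphi(x,u,w')-\varphi(x,u,w)\in\mathcal D_k\ \text{ for all }u\in U\}$$

and the Hamiltonians

$$H_k(x,p)=\sup_{w\in W}\ \min_{\mu\in\mathcal P(U)}\ \max_{w'\in[w]_{x,k}}p^\top f(x,\mu,w').\tag{2}$$

In (2), the disturbance reveals its class, the controller chooses a mixture of inputs, and the disturbance then chooses a member of the class. The classes shrink as $k$ grows, so

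$$\min_\mu\max_wp^\top f=H_0\ge H_1\ge\dots\ge H_r=\max_w\min_up^\top f.$$

**Definition 1.** A *$k$-CLF* is a minimum $V=\min_jV_j$ of finitely many $C^1$ functions on $\mathbb R^n$, together with levels $a<b$, such that:

1) $\mathcal X_0\subset\{V<b\}$, $\{V\le b\}\subset\mathcal X$ and $\{V\le a\}\subset\mathcal X_f$;
2) $H_k(x,\nabla V_j(x))<0$ whenever $a\le V(x)=V_j(x)\le b$.

We write $\mathcal S=\{a\le V\le b\}$. This set is compact.

## 3. Feedback control design

In this section $k\in\{0,\dots,r\}$ and a $k$-CLF are fixed, and $Q_k$ is the orthogonal projector onto $\mathcal D_k^\perp$. We describe the controller first and then the two estimators that it calls.

### 3.1. The feedback controller form

Measurements determine a class only approximately, and the classes may change discontinuously with $x$. The next lemma shows that neither matters.

**Lemma 1** (Uniform decay margin). *There are $\varepsilon,\kappa>0$ with the following property. Let $\hat x\in\bar{\mathcal X}$ be within $\varepsilon$ of $\mathcal S$, and let $V_j(\hat x)=V(\hat x)$. Let $W'\subset W$ be nonempty, with*

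$$\|Q_k(\varphi(\hat x,u,w)-\varphi(\hat x,u,w'))\|\le\varepsilon\qquad(u\in U,\ w,w'\in W').$$

*Then some $\mu\in\mathcal P(U)$ satisfies $\nabla V_j(\hat x)^\top f(\hat x,\mu,w)\le-\kappa$ for all $w\in W'$.*

*Proof.* Otherwise, for $\varepsilon=\kappa=1/i$ there is a counterexample $(x_i,j_i,W_i)$. Pick $w_i\in W_i$. Along a subsequence, $j_i=j$, $x_i\to x\in\mathcal S$ and $w_i\to w$. Then $V_j(x)=V(x)$. By condition 2), some $\mu$ makes $\nabla V_j(x)^\top f(x,\mu,\cdot)$ negative on $[w]_{x,k}$.

This $\mu$ fails for the $i$th counterexample, so there is $w_i'\in W_i$ with $\nabla V_j(x_i)^\top f(x_i,\mu,w_i')>-1/i$. A limit point $w'$ of these elements belongs to $[w]_{x,k}$ and satisfies $\nabla V_j(x)^\top f(x,\mu,w')\ge0$. This is a contradiction. ∎

The controller has one small parameter $\gamma\in(0,1)$. Choose a $\gamma$-net $u^1,\dots,u^N$ of $U$. Divide time into *frames* of length $\gamma$, and divide each frame into $J$ *cycles* of length $h$, where

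$$J=\lceil L/\gamma\rceil,\qquad h=\gamma/J,\qquad \sigma:=\frac{\gamma h}{N}\ge\frac{\gamma^3}{2NL}.\tag{3}$$

During the first frame, apply $u^1$. At the start of each later frame, compute a state estimate $\hat x$, choose $j$ with $V_j(\hat x)=V(\hat x)$, and put $p=\nabla V_j(\hat x)$. These are kept fixed during the frame. Each cycle has three steps.

1) Apply each $u^i$ for a time $\sigma$, and compute an estimate $\hat\varphi^i$ of $Q_k\varphi(x,u^i,w)$.

2) Form the set
$$\hat W=\{w\in W:\ \|\hat\varphi^i-Q_k\varphi(\hat x,u^i,w)\|\le\varepsilon/3\ \text{ for all }i\}.$$
Choose weights $\mu_i\ge0$ with sum one that minimize
$$\max_{w\in\hat W}\ \sum_i\mu_i\,p^\top f(\hat x,u^i,w).\tag{4}$$
If $\hat W$ is empty, choose any weights.

3) Apply each $u^i$ for a time $\mu_i(1-\gamma)h$.

Step 1 uses test controls as in Serkov (2015). Holding $p$ fixed over a frame protects the nonsmooth function $V$ against noise, as in Sontag (1999).

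For $k=0$ we have $Q_0=0$ and $\hat W=W$. The disturbance is then not estimated at all, and only the switching frequency of the input depends on $L$.

### 3.2. State and disturbance estimators

Along every motion, the total disturbance $\delta=\varphi(x,u,w)+d$ is bounded by $c_\delta:=1+\max\|\varphi\|$. The velocity $\dot x$ is bounded by a constant $c_f$. Neither bound depends on $\rho$, $L$ or $\nu$.

*State estimator.* Let $\hat x(t)$ be the end point of any solution of $\dot\xi=A\xi+Bu+\Gamma\delta'$ on $[0,t]$ that stays in $\bar{\mathcal X}$ and satisfies $\|\delta'\|\le c_\delta$ and $\|y-C\xi\|\le\nu$ almost everywhere. When $x(0)$ is known, require also $\xi(0)=x(0)$. The true state is one such solution. For data that no motion produces, $\hat x(t)\in\bar{\mathcal X}$ may be arbitrary.

The next lemma is a form of strong detectability (Hautus, 1983) for bounded unknown inputs.

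**Lemma 2** (State estimation independent of the disturbance rate). *For each $\gamma>0$ there is $\nu_0(\gamma)>0$, independent of $\rho$, $L$ and the controller, such that $\nu\le\nu_0(\gamma)$ implies $\|\hat x(t)-x(t)\|\le\gamma^2$ for $t\ge\gamma$ along every motion.*

*Proof.* Otherwise there are uniformly bounded pairs $(e_i,\delta_i)$ on intervals $[0,t_i]$, with $t_i\ge\gamma$, such that

$$\dot e_i=Ae_i+\Gamma\delta_i,\qquad \sup\|Ce_i\|\to0,\qquad \|e_i(t_i)\|>\gamma^2.$$

Shift $t_i$ to zero. If $x(0)$ is known, extend the pairs by zero to the past and let $I=(-\infty,0]$. Otherwise let $I=[-\gamma,0]$.

Along a subsequence, $e_i\to e$ locally uniformly on $I$, and $\delta_i\to\delta$ in the weak-star sense. The limit is bounded, $e(0)\ne0$, and $R(d/dt)(e,\delta)=0$ as distributions in the interior of $I$.

The Smith form gives a polynomial matrix $R^\sharp$ with $R^\sharp(s)R(s)=z(s)I_{n+q}$, where the roots of $z$ are the points at which $R$ loses rank. Hence $z(d/dt)e=0$. If $z$ is constant, then $e=0$. Otherwise $z$ is Hurwitz and $e$ is bounded on $(-\infty,0]$, so again $e=0$. This contradicts $e(0)\neq0$. ∎

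*Disturbance estimator.* For $k=0$, put $\hat\varphi=0$. For $k\ge1$, the matrix $[Q_k\ 0\ \cdots\ 0]$ vanishes on $\ker T_k$. There are therefore matrices $E_i$ with

$$[E_1\ \cdots\ E_k]\,T_k=[Q_k\ 0\ \cdots\ 0].\tag{5}$$

Fix a smooth function $\chi\ge0$ with support in $(0,1)$ and integral one. Suppose that $u$ is constant on $[t',t'+\sigma]$, and put $\chi_\sigma(t)=\sigma^{-1}\chi((t-t')/\sigma)$. The estimate is

$$\hat\varphi=\sum_{i=1}^kE_i\Big((-1)^i\!\int\chi_\sigma^{(i)}y\,dt-CA^{i-1}(A\hat x+Bu)\Big).\tag{6}$$

It combines the Toeplitz inversion of Sain and Massey (1969) with an integral differentiator of the kind used in model-free control (Fliess & Join, 2013).

**Lemma 3** (Partial disturbance estimation). *There is a constant $c_e$ such that, for $0<\sigma\le1$,*

$$\Big\|\hat\varphi-Q_k\!\int\chi_\sigma\delta\,dt\Big\|\le c_e\Big(\nu\sigma^{-k}+\sup_{[t',t'+\sigma]}\|x(t)-\hat x\|\Big).$$

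*Proof.* The case $k=0$ is trivial. Inside the interval we have, as distributions,

$$(Cx)^{(i)}=CA^{i-1}(Ax+Bu)+\sum_{j=1}^iM_{i-j+1}\delta^{(j-1)}.$$

Multiply by $E_i$ and add. By (5), the disturbance terms reduce to $Q_k\delta$. Test the resulting identity against $\chi_\sigma$, compare with (6), and use $\int|\chi_\sigma^{(i)}|\,dt=O(\sigma^{-i})$. ∎

## 4. Closed-loop stability

Assumption 1 is in force throughout this section. We first analyze the controller of Section 3.

**Theorem 1** (Sufficiency). *If a $k$-CLF exists, there are $\rho_0,c_1>0$ such that $\mathrm P(\rho,L,\nu)$ is solvable for all $\rho\le\rho_0$, $L\ge1$ and $\nu\le c_1L^{-k}$.*

*Proof.* Assume that

$$\rho\le\gamma,\qquad \nu\le\nu_0(\gamma),\qquad \nu\le\gamma\sigma^k.\tag{7}$$

Below, $o(1)$ denotes a quantity that tends to zero with $\gamma$, uniformly over $L\ge1$ and over all motions that obey (7). Let $t_i=i\gamma$ with $i\ge1$, and suppose first that $x(t_i)\in\mathcal S$. By Lemma 2, $\hat x$ is within $\gamma^2$ of $x(t_i)$. It is within $(c_f+1)\gamma$ of $x(t)$ throughout the frame.

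Consider a cycle with no jump of $w$ in its interior. During this cycle, $w(t)$ stays within $Lh\le\gamma$ of its initial value $w_c$. Lemma 3, (7) and the uniform continuity of $\varphi$ show that the estimate at each net point $u$ equals $Q_k\varphi(\hat x,u,w_c)+o(1)$. Thus $w_c\in\hat W$ for small $\gamma$.

For any two elements of $\hat W$, the values of $Q_k\varphi(\hat x,\cdot,w)$ differ by at most $2\varepsilon/3$ on the net. They therefore differ by at most $\varepsilon$ on $U$. Apply Lemma 1 to $\hat W$, and move the mass of the resulting measure to nearest net points. This shows that the minimum of (4) is at most $-\kappa+o(1)$. Step 1 occupies a fraction $\gamma$ of the cycle, so the increment of $p^\top x$ over the cycle is at most $(-\kappa+o(1))h$.

At most $1+L\gamma\le2L$ cycles of the frame contain a jump. They occupy a fraction at most $2L/J\le2\gamma$ of the frame. Hence

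$$p^\top\big(x(t_{i+1})-x(t_i)\big)\le(-\kappa+o(1))\gamma.$$

Since $V\le V_j$ and $V_j(x(t_i))=V(x(t_i))+O(\gamma^2)$, it follows for small $\gamma$ that

$$V(x(t_{i+1}))\le V(x(t_i))-\kappa\gamma/2.\tag{8}$$

By compactness, there is $a'\in(a,b)$ with $\{V\le a'\}\subset\mathcal X_f$. For small $\gamma$, the inequality $V(x(t_i))<a$ implies $V(x(t_{i+1}))\le a'$, and also $V(x(t_1))\le b$. Together with (8), this gives $V(x(t_i))\le b$ for all $i$. It also gives $V(x(t_i))\le a'$ from some frame on, which starts no later than $2+2(b-a)/\kappa$.

Now fix $\gamma$ small enough for all of the above. Require also that $(c_f+1)\gamma$ be less than the distance from $\{V\le b\}$ to the complement of $\mathcal X$, and less than the distance from $\{V\le a'\}$ to the complement of $\mathcal X_f$. Then the problem is solved for

$$\rho\le\rho_0:=\min\{\gamma,\ (2+2(b-a)/\kappa)^{-1}\}.$$

By (3), the noise conditions in (7) hold with $c_1=\min\{\nu_0(\gamma),\ \gamma(\gamma^3/(2N))^k\}$. ∎

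The converse starts from a noise tolerance that is a full power of $L$ smaller.

**Theorem 2** (Necessity). *For each $\rho\in(0,1]$ and $k\in\{0,\dots,r\}$ there are constants $c_2$ and $L_0$ with the following property. If $\mathrm P(\rho,L,\nu)$ is solvable for some $L\ge L_0$ and $\nu\ge c_2L^{-k-1}$, then there is a $k$-CLF whose pieces $V_j$ are quadratic.*

*For $k=r$, the conclusion holds with no condition on $\nu$, and even if the controller measures $x$ and $w$ exactly.*

*Proof.* Choose $K$, $P\succ0$ and $\lambda>0$ such that $A_K:=A+\Gamma K$ satisfies $PA_K+A_K^\top P\preceq-\lambda P$. Put

$$\tau=\frac1L,\qquad \eta=\frac{\rho}{2(1+\ell+\|K\|)}.$$

The constants in $O(\cdot)$ below do not depend on $L$, $\nu$, the controller, or the points considered.

Fix a controller that solves the problem. Let $\mathcal Z$ be the set of pairs $(s,z)$ such that $s$ is a multiple of $\tau$ and $z$ is the end point of a motion on $[0,s]$ whose disturbance is constant on each interval $[i\tau,(i+1)\tau)$. The $\rho$-ball about $z$ lies in $\mathcal X$, and it lies in $\mathcal X_f$ if $s\ge1/\rho$.

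Appendix A proves the following property for small $\tau$. Let $(s,z)\in\mathcal Z$, $\|x-z\|\le\eta$ and $w\in W$. Then there is one measure $\mu\in\mathcal P(U)$ such that, for every $w'\in[w]_{x,k}$, the set $\mathcal Z$ contains a pair $(s+\tau,z')$ with

$$z'=z+\tau\big(f(x,\mu,w')+A_K(z-x)\big)+O(\tau^2).\tag{9}$$

Let $t_f=1+1/\rho$. Choose $\theta>0$ such that $e^\top Pe\le\theta(t_f+1)$ implies $\|e\|\le\eta$. Define

$$a=\theta,\qquad b=\theta(t_f+1),\qquad V_{s,z}(x)=(x-z)^\top P(x-z)+\theta(t_f-s)_+.$$

The parameters $z$ and $(t_f-s)_+$ range over a bounded set. Hence there are finitely many pairs in $\mathcal Z$ such that the minimum $V$ of the corresponding functions satisfies

$$V(x)\le\inf_{(s,z)\in\mathcal Z}V_{s,z}(x)+\tau^2\qquad(x\in\bar{\mathcal X}).\tag{10}$$

We check condition 1) of Definition 1. If $x\in\mathcal X_0$, then $(0,x)\in\mathcal Z$, so $V(x)\le\theta t_f+\tau^2<b$ for small $\tau$. If $V(x)=V_{s,z}(x)\le b$, then $\|x-z\|\le\eta$, so $x\in\mathcal X$. If this value is at most $a$, then also $s\ge1/\rho$, so $x\in\mathcal X_f$.

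For condition 2), suppose that $a\le V(x)=V_{s,z}(x)\le b$, and put $e=x-z$. Given $w$, take the measure $\mu$ of (9). Given $w'\in[w]_{x,k}$, take the corresponding $z'$. By (10),

$$V_{s+\tau,z'}(x)\ge V_{s,z}(x)-\tau^2.$$

Substitute $x-z'=e+\tau A_Ke-\tau f(x,\mu,w')+O(\tau^2)$ and divide by $\tau$. This gives

$$\nabla V_{s,z}(x)^\top f(x,\mu,w')\le-\lambda e^\top Pe-\theta\,\frac{(t_f-s)_+-(t_f-s-\tau)_+}{\tau}+O(\tau).\tag{11}$$

If $s+\tau\le t_f$, the fraction equals one. Otherwise the fraction is nonnegative and $e^\top Pe\ge\theta-\theta\tau$. In both cases,

$$H_k(x,\nabla V_{s,z}(x))\le-\theta\min(1,\lambda)+O(\tau).$$

The right-hand side is negative when $L_0$ is large enough. ∎

The quadratic comparison in this proof descends from the extremal aiming method of Krasovskii and Subbotin (1988). Finite minima of quadratic functions were used for feedback synthesis by Ancona and Bressan (2007).

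The two theorems leave no room between consecutive powers of $L$. This gives the main result.

**Theorem 3** (Exact order of the noise tolerance). *Let $k^*$ be the least $k\in\{0,\dots,r\}$ for which a $k$-CLF exists, with $k^*=\infty$ if there is none.*

1) *If $k^*=0$, then $\inf_{L\ge1}\nu^*(\rho,L)>0$ for all small $\rho$, and a positive lower bound is achieved without a disturbance estimator.*

2) *If $1\le k^*\le r$, then for every small $\rho$ there are $c_1,c_2,L_0>0$ such that*
$$c_1L^{-k^*}\le\nu^*(\rho,L)\le c_2L^{-k^*}\qquad(L\ge L_0).$$

3) *If $k^*=\infty$, then for every $\rho$ the problem is unsolvable for all large $L$, even with exact measurement of $x$ and $w$.*

*Proof.* The lower bounds follow from Theorem 1. The upper bound in 2) follows from Theorem 2 with $k=k^*-1$. Statement 3) follows from Theorem 2 with $k=r$. ∎

In particular, suppose that a fixed margin can be achieved for every $L$ with exact knowledge of $x$ and $w$. Then a fixed margin can also be achieved for every $L$ by output feedback with a positive noise level. In case 2), necessarily $\mathcal D_{k^*}\ne\mathcal D_{k^*-1}$, so the exponent is the order of one of the zeros at infinity of $(A,\Gamma,C)$.

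**Corollary 1** (Additive or convex uncertainty). *Suppose that for each $x\in\bar{\mathcal X}$, either $\varphi(x,u,w)$ is the sum of a function of $u$ and a function of $w$, or the set of functions $\{\varphi(x,\cdot,w):w\in W\}$ is convex. Then $k^*\in\{0,\infty\}$.*

*Proof.* In the first case, the minimization and the maximization separate. In the second, the minimax theorem applies to $\mathcal P(U)$ and this compact convex set of functions. Thus $H_0=H_r$ in both cases. ∎

The convex case is a nonlinear output feedback counterpart of the result of Blanchini (2000). Mismatch classes defined by growth and Lipschitz bounds are convex. For them, disturbance estimation may give a smoother or smaller input, but it does not enlarge the set of systems that can be stabilized with a fixed margin at every rate. Estimation becomes indispensable only when the uncertainty interacts with the input and is nonconvex, as with an uncertain control direction.

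The controller of Section 3 uses $\varphi$ and $W$. With a measured state and a smooth CLF, a much cruder model is enough. Regard $Y=V(y)$ as the output of the fictitious model $\dot Y=-\vartheta+\tilde w$, and prescribe the dynamics $\dot Y=-\kappa/2$. Estimate $\tilde w$ through the filter $\omega/(s+\omega)$, as in the Type-I estimator of Hu et al. (2018), and compensate it. The result is $\dot\vartheta=\omega(\dot Y+\kappa/2)$. Passing $\vartheta$ through a periodic map $\pi:\mathbb R\to U$ gives

$$u=\pi\big(\omega(V(y)+\kappa t/2)\big).\tag{12}$$

Periodic maps of this kind appear in sliding mode control with unknown direction (Drakunov, 1993) and in extremum seeking (Scheinker & Krstić, 2014).

**Theorem 4** (A first-order estimator). *Let $C=I$, let $U$ be convex, and let $\varphi$ be Lipschitz in all its arguments. Suppose that $V\in C^2$ satisfies condition 1) of Definition 1 and*

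$$\max_w\min_u\nabla V(x)^\top f(x,u,w)\le-\kappa\quad\text{on }\mathcal S,\qquad 0<\kappa\le1.$$

*Then, for suitable $\pi$ and $\omega$, the law (12) solves $\mathrm P(\rho,L,\nu)$ whenever $\rho\le c\kappa$ and $\nu\le c\kappa^{m+2}/L$. The constant $c>0$ is independent of $\kappa$ and $L$. It depends on $\varphi$ and $W$ only through bounds on the norm and the Lipschitz constant of $\varphi$.*

*Proof.* Put $\gamma=c_0\kappa$ with $c_0<1$ small, and let $h=\gamma/L$ and $\omega=8/(\kappa h)$. Take a $\gamma$-net of $U$ with $N=O(\kappa^{-m})$ points. Let $\pi$ be a Lipschitz map of period one that equals $u^i$ on an interval $I_i$ of length $1/(2N)$ in each period.

Let $\vartheta_0=\omega(V(x)+\kappa t/2)$. It differs from the argument of $\pi$ in (12) by $O(\omega\nu)$, which is at most $1/(8N)$ when $c$ is small.

Consider a time interval of length $h$ that starts with $x\in\mathcal S$. It consists of at most two pieces without jumps. On each piece, $x$ and $w$ vary by $O(\gamma)$. Hence some net point $u^i$ satisfies

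$$\nabla V(x)^\top\big(f(x,u^i,w)+\Gamma d\big)\le-\kappa+O(\gamma+\rho)<-\kappa/2$$

throughout that piece. Thus $\dot\vartheta_0<0$ almost everywhere while $\vartheta_0$ lies, modulo one, in the middle half of $I_i$. So $\vartheta_0$ cannot cross the midpoint of $I_i$ upwards, and it increases by at most one on the piece.

Over the whole interval, $V(x)$ therefore changes by at most $2/\omega-\kappa h/2=-\kappa h/4$. The argument following (8) now applies, with a settling time of order $1/\kappa$. ∎

## 5. Examples

The first example shows that the bound of Theorem 4 cannot be improved by any controller. The second shows that zero, intermediate and maximal exponents all occur in Theorem 3.

### 5.1. Control of a first-order system with an uncertain input map

Let $U=[0,1]^m$ and $0<\kappa\le1/100$, and consider

$$\dot x=x\big(\kappa-w(u)\big),\qquad y=x+v.$$

Here $W$ consists of the 1-Lipschitz functions $w:U\to[0,2\kappa]$ with maximum $2\kappa$, under the supremum metric. Take $\mathcal X_0=\{3\}$, $\mathcal X=(-5,5)$ and $\mathcal X_f=(-2,2)$. Theorem 4 applies with $V=x^2/2$, $a=1/2$ and $b=8$, and its constant is independent of $\kappa$.

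**Proposition 1** (Optimality of the first-order estimator). *For this system, no controller solves $\mathrm P(\rho,L,\nu)$ if $\nu\ge720\cdot4^m\kappa^{m+2}/L$. This remains true if $d=0$ and $w$ has no jumps.*

*Proof.* We hide the useful input, as in lower bounds for continuum-armed bandits (Kleinberg, 2004). A grid of spacing $4\kappa$ in $U$ has $N\ge(4\kappa)^{-m}\ge25$ points $u^j$. The functions $\beta_j(u)=(2\kappa-\|u-u^j\|)_+$ are positive on disjoint sets.

Let $\tau=2\kappa/L$. For $i\ge0$, let $\alpha_i(t)$ be the trapezoid that equals one on $[i\tau,(i+1)\tau]$ and has support $[(i-1)\tau,(i+2)\tau]$. If each index $j_i$ differs from the previous two, then

$$w(t)=\sum_i\alpha_i(t)\beta_{j_i}$$

belongs to $W$ and is $L$-Lipschitz in $t\ge0$. Define

$$G_i=\int_0^\infty\alpha_i(t)\beta_{j_i}(u(t))\,dt,\qquad y(t)=3\exp\Big(\kappa t-\sum_{(i+2)\tau\le t}G_i\Big),$$

and feed this $y$ to the controller.

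Before time $(i+2)\tau$, the signal $y$ involves only $G_0,\dots,G_{i-1}$. So the input on the support of $\alpha_i$ is determined before $j_i$ is chosen. Choose $j_i$, among the at least $N-2$ permitted indices, to minimize the time in that support during which $\beta_{j_i}(u)>0$. This time is at most $3\tau/(N-2)\le6\tau/N$. Hence $G_i\le12\kappa\tau/N\le\kappa\tau/2$.

The true state then satisfies $\log(x(t)/3)\ge\kappa t/2-\kappa\tau$, so it reaches the value 5. At most three trapezoids are active at any time, which gives

$$0\le\log\frac{y}{x}\le\frac{36\kappa\tau}{N}=\frac{72\kappa^2}{NL}\le1.$$

Until $x$ reaches 5, we therefore have $|y-x|\le720\kappa^2/(NL)\le\nu$. This is a motion that violates the constraint. ∎

### 5.2. Control of integrator chains with uncertain directions

Let $1\le r_1<r_2$, and consider

$$y_1^{(r_1)}=w_1u_1,\qquad y_2^{(r_2)}=w_2u_2+w_3,\qquad |u_i|\le2,\quad|w_3|\le1.$$

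Only $y_1$ and $y_2$ are measured, with noise, and the perturbation $d$ is added to the two equations. Assumption 1 holds, there are no zeros, and $r=r_2$.

Let $\mathcal X_f$ be the open unit ball. Let $\mathcal R$ be the set of states in which the second chain is at rest at $y_2=1$, and let $\mathcal X_0$ meet $\mathcal R$. By low-gain scaling, there are a stabilizing $K$ and a quadratic Lyapunov function $V$ for $A+\Gamma K$ such that $\mathcal X_0\subset\{V<b\}$ and $\|Kx\|\le1$ on $\{V\le b\}$. Let $\mathcal X$ contain this ellipsoid and $\mathcal X_f$. For small $\rho$ and large $L$, Theorem 3 gives the following results.

| Uncertain gains | $k^*$ | Noise tolerance |
|---|---|---|
| $w_1,w_2\in[1,2]$ | $0$ | bounded away from zero |
| $w_1=w_2\in\{-1,1\}$ | $r_1$ | of order $L^{-r_1}$ |
| $w_1,w_2\in\{-1,1\}$, independent | $r_2$ | of order $L^{-r_2}$ |

At the listed level, the signs of $w_1$ and $w_2$ are constant on each class. Choosing $u_i=\pm2$ accordingly gives, on the ellipsoid,

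$$H_k(x,p)\le p^\top Ax-\|\Gamma^\top p\|\le p^\top(A+\Gamma K)x.$$

So $V$ is a $k$-CLF when $a>0$ is small.

At any lower level, some class contains both signs of $w_2$ together with $w_3=0$. A $k$-CLF $\tilde V$ would attain its minimum over $\mathcal R$ at a point $x$ with $a<\tilde V(x)<b$. There, the gradient $p$ of an active piece has no component along the first chain. Thus $p^\top f$ is a multiple of $w_2u_2+w_3$, and $H_k(x,p)\ge0$. This contradiction completes the verification of the table.

In the second row, noise of order $L^{-r_1}$ is too large to follow $w_3$. The controller estimates only the common sign and overpowers the rest of the disturbance. Reconstructing the whole disturbance would require a sensor that is more accurate by a factor of order $L^{r_2-r_1}$.

## 6. Conclusions

Under Assumption 1, regional practical stabilization with a fixed margin against fast disturbances is decided by a finite hierarchy of Lyapunov inequalities. The first solvable level identifies a part of the disturbance that it suffices to estimate, and it gives the order of the tolerable noise. For additive or convex uncertainty, estimation is never needed for this task. For nonconvex input-dependent uncertainty it can be unavoidable, and then no controller escapes the corresponding power law.

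The necessary conditions concern large $L$, and the constants in the upper and lower bounds are not matched. Sharp constants, nonminimum phase disturbance paths, and efficient computation of a $k$-CLF remain open.

## Appendix A. Derivation of (9)

Take a motion that ends at $(s,z)$. Keep the point $x$ fixed, and continue the closed loop on $[s,s+\tau]$ with the auxiliary plant

$$\dot\xi=A\xi+Bu+\Gamma\big(\varphi(x,u,w)+K(z-x)\big),\qquad \xi(s)=z,\qquad y=C\xi.$$

Let $u(t)$ be the resulting input, and let $\mu$ be its normalized occupation measure on this interval. Neither depends on $w'$.

For $w'\in[w]_{x,k}$, the bounded signal

$$g_0(t)=\varphi(x,u(t),w')-\varphi(x,u(t),w)$$

takes values in $\mathcal D_k$. Let $\mathcal I$ denote integration from time $s$. For $k\ge1$, choose linear maps $F_0=I,F_1,\dots,F_{k-1}$ on $\mathcal D_k$ such that $(F_0e,\dots,F_{k-1}e)\in\ker T_k$ for all $e\in\mathcal D_k$, and put

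$$g=\sum_{j=0}^{k-1}F_j\mathcal I^jg_0.$$

For $k=0$, put $g=g_0$. In both cases $g-g_0=O(\tau)$.

Let $\dot\zeta=A\zeta+\Gamma g$ with $\zeta(s)=0$. Then $C\zeta=\sum_{i\ge1}M_i\mathcal I^ig$. For $1\le i\le k$, the coefficient of $\mathcal I^ig_0$ in this series is $\sum_{j<i}M_{i-j}F_j$, which vanishes on $\mathcal D_k$. Since $\|\mathcal I^ig_0\|\le2c_\delta\tau^i/i!$, there is a constant $c_2$ such that

$$\|C\zeta\|\le c_2\tau^{k+1}.$$

This is the constant in Theorem 2, so $\|C\zeta\|\le\nu$.

The function $\xi'=\xi+\zeta$ stays within $O(\tau)$ of $z$, and hence in $\mathcal X$. It solves the true system (1) with input $u$, disturbance $w'$ and perturbation

$$d=\varphi(x,u,w')-\varphi(\xi',u,w')+K(z-x)+g-g_0.$$

For small $\tau$,

$$\|d\|\le(\ell+\|K\|)\eta+O(\tau)\le\rho.$$

With the admissible noise $v=-C\zeta$, the measurement equals $C\xi$. The controller therefore produces the same input $u$, and $\xi'$ extends the original motion. Integrating its differential equation shows that $z'=\xi'(s+\tau)$ satisfies (9).

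For $k=r$ we have $g_0=0$ and $f(x,\mu,w')=f(x,\mu,w)$. The function $\xi$ itself, with disturbance $w$ and $v=0$, then provides $z'$ for all $w'$ in the class. Nothing has to be hidden, so the controller may be given the state and the disturbance exactly.

## Appendix B. Disturbances without jumps

Suppose that any two points of $W$ are joined by a path of length at most $\Lambda$. If $k<r$, suppose also that any two points of each class $[w]_{x,k}$ are joined by such a path within that class. Then Theorem 2 remains true at level $k$ when only continuous $L$-Lipschitz disturbances are admissible.

To see this, take $\tau=N_0/L$ with $N_0\ge\max(1,4\Lambda)$. Define $\mathcal Z$ using continuous disturbances that equal a fixed $w_0$ at all multiples of $\tau$.

In the auxiliary run of Appendix A, let the disturbance travel from $w_0$ to $w$ during the first $\Lambda/L$ time units, and return during the last $\Lambda/L$. In the run for $w'$, use the same first and last parts. Between them, travel from $w$ to $w'$ within the class, stay there, and return, with each transfer taking $\Lambda/L$.

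The difference $g_0$ between the two runs still takes values in $\mathcal D_k$, so the construction is unchanged. Equation (9) gains an error $O(\tau\Lambda/N_0)$, and (11) gains an error $O(\Lambda/N_0)$. Choose $N_0$ large, then choose $L_0$ large, and replace $c_2$ by $c_2N_0^{k+1}$.

Theorem 1 already covers continuous disturbances. Hence Theorem 3 holds for them whenever this path condition holds at every level. For an invertible $C$, only the condition on $W$ is needed.
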